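\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\DT}{\mathcal{D}_T(L_1)}
\newcommand{\DU}{\mathcal{D}^\uparrow_T(L_1)}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
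\newcommand{\cX}{\mathcal{X}_\omega}
\newcommand{\dX}{\mathsf{d}_X}
\newcommand{\sC}{\mathsf{C}}
\allowdisplaybreaks

\begin{document}

\title[The Skorokhod map in the cut norm]{The sharp modulus of continuity of the\\ infinite-dimensional Skorokhod map in the cut norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Skorokhod problem on the positive cone of $L_1([0,1])$ with oblique reflection given by an integral operator $\bF$. Its solution is known to be locally Lipschitz in $\bF$ for the $L_1$ operator norm. We determine how much of this stability survives in the much weaker cut norm, for nonnegative kernels whose row and column integrals are at most $\gamma<1$, and for free processes whose coordinates share a modulus of continuity $\omega$. For uniformly bounded kernels, the largest effect of a perturbation of cut norm $\varepsilon$ has exact order $\varepsilon\int_\varepsilon^1\sqrt{\omega(h)}\,dh/h$. This is $\varepsilon\log(1/\varepsilon)$ for bounded c\`adl\`ag inputs, and a uniform Lipschitz bound holds if and only if the integral converges at zero. We also find the exact order for unbounded kernels, where fractional powers of $\varepsilon$ appear. For $N\times N$ matrices, $N\ge8$, the best Lipschitz constant is $(1-\gamma)^{-2}\int_{1/N}^1\sqrt{\omega(h)}\,dh/h$ up to absolute factors. The lower bounds come from explicit networks in which the regulators increase on randomized Cantor sets. The upper bounds imply that, under the same row and column condition and on a fixed time interval, reflected Brownian motion with bounded drifts and variances is Lipschitz in the spectral norm of its reflection matrix, on average over the coordinates and uniformly in the dimension.
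\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Skorokhod problem on the orthant asks, for a path $x$ in $\mathbb{R}^N$ and a nonnegative matrix $Q$ of spectral radius less than $1$, for a decomposition
\begin{equation}\label{eq:finite}
z(t)=x(t)+(I-Q)y(t)\ge0
\end{equation}
in which each $y_i$ is nondecreasing and grows only while $z_i=0$. In a queueing network, $z$ records the queue lengths, $y$ the unused service capacity, and $Q$ is the transposed routing matrix. To describe networks with many stations, Clarke, Pang and Wu \cite{CPW1,CPW2} replace the index $i$ by $u\in[0,1]$ and $Q$ by an integral operator $\bF$, so that
\begin{equation*}
Z(t)=X(t)+(\id-\bF)Y(t)\ge0 .
\end{equation*}
They prove that the regulator $Y=\Psi_F(X)$ and the reflected process $Z=\Phi_F(X)$ are well defined, and are stable in the norm $\|f\|_{T,1}=\int_0^1\sup_t|f_u(t)|\,du$. In particular, if $\bF_1$ and $\bF_2$ have $L_1$ operator norm at most $\gamma<1$, then \cite[Lemma 5.2]{CPW2} gives
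\begin{equation}\label{eq:known}
\|\Psi_{F_1}(X)-\Psi_{F_2}(X)\|_{T,1}\le\frac{\|X\|_{T,1}}{(1-\gamma)^2}\,\|\bF_1-\bF_2\|_{op}.
\end{equation}

The right side of \eqref{eq:known} is small only when every station has nearly the same routing distribution, in total variation, in the two networks. This fails for a dense random graph and its graphon limit, and for an expander and the complete graph. Such pairs are close in the cut norm $\|\cdot\|_\square$ of Frieze and Kannan \cite{FK}. We ask how far \eqref{eq:known} can be improved by putting the cut norm in place of the operator norm. The obstacle is the supremum inside the integral in $\|\cdot\|_{T,1}$. The cut norm controls $(\bF_1-\bF_2)Y(t)$ at each fixed time, whereas each station responds to the perturbation at its own worst time.

The problem \eqref{eq:finite} goes back to Skorokhod \cite{Sk} in one dimension and to Harrison and Reiman \cite{HR} in general. Lipschitz bounds in the free process were given by Chen and Whitt \cite{CW}, and the dependence on the matrix is treated in \cite[Chapter 14]{Wh}. The estimates in \cite{CPW1,CPW2} extend these to kernels, again in the operator norm, and the fluid limit in \cite{CPW1} assumes convergence in that norm. Mean-field limits of obliquely reflected Brownian particles were obtained by Baker, Hambly and Jettkant \cite{BHJ} for homogeneous coefficients and by Atar \cite{At}, who also treats dense random coefficients of either sign. For diffusions that interact through the drift, stability in the cut norm is well studied; see \cite{BCW}, and \cite{OR} for a use of Grothendieck's inequality in that context. We know of no earlier cut norm estimate, upper or lower, for the reflection map.

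In this paper we answer the question up to constant factors, for kernels with row and column integrals at most $\gamma<1$ and free processes with a common modulus $\omega$ in time. Theorem \ref{thm:main} gives the largest effect of a perturbation of cut norm $\varepsilon$ as a function of $\varepsilon$, $\omega$ and the pointwise bound on the kernels, which may be infinite. For bounded kernels the order is $\varepsilon\int_\varepsilon^1\sqrt{\omega(h)}\,dh/h$. A uniform Lipschitz bound in the cut norm holds if and only if
\begin{equation}\label{eq:test}
\int_0^1\frac{\sqrt{\omega(h)}}{h}\,dh<\infty .
\end{equation}
So it holds for H\"older inputs and fails when $\omega(h)$ is of order $\log^{-2}(1/h)$. Theorem \ref{thm:finite} gives the best constant for \eqref{eq:finite}, with the correct dependence on $N$, $\gamma$ and $\omega$ simultaneously. Theorem \ref{thm:meanfield} shows that the loss already occurs at a constant kernel, and even for perturbations that are small in the spectral norm. Under \eqref{eq:test}, Theorem \ref{thm:lip} gives a weighted cut norm bound for all nonnegative kernels of spectral radius less than $1$. It yields a dimension-free comparison of reflected Brownian motions in Corollary \ref{cor:rbm}.

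The proofs borrow several ideas from harmonic analysis. Condition \eqref{eq:test} is Zygmund's condition for a function of bounded variation to have an absolutely convergent Fourier series \cite[Chapter VI]{Zy}, which Bochkarev \cite{Bo} proved to be sharp for that problem. We use Zygmund's observation that the sum of squared increments is at most the largest increment times the variation. We combine it with Grothendieck's inequality and with Rademacher--Menshov chaining, first in time and then in space. For $\omega\equiv1$, the logarithm that we find is that of the triangular projection of Kwapie\'n and Pe{\l}czy\'nski \cite{KP}; see also \cite{Be}, and \cite{Mi} for graphons. Our examples play the role of Bochkarev's, but we construct them directly, because we must also control the size, the row and column integrals, and the number of blocks of the kernel. They adapt Petermichl's dyadic shift \cite{Pe} to a random Cantor measure. The number of blocks is kept small by scrambling digits with a random affine map, in the spirit of Matou\v{s}ek \cite{Ma}.

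\subsection{Organization of the paper}
The next subsection fixes notation. Section \ref{sec:model} defines the problem and states the results. Section \ref{sec:max} proves a maximal inequality for nondecreasing processes, from which Section \ref{sec:upper} derives the upper bounds. Section \ref{sec:lower} constructs the examples and proves the lower bounds. The two corollaries are proved in Appendix \ref{sec:app}.

\subsection{Definitions and Notation}
We mostly follow \cite{CPW2}, and we rescale time so that $T=1$. Statements about $u,v\in[0,1]$ are meant almost everywhere. We write $a\asymp b$ if $a/b$ lies between two positive constants.

{\it Processes.} The space $\DT$ consists of the jointly measurable $f=\{f_u(t)\}$ such that each $f_u$ is c\`adl\`ag and
\[
\|f\|_{T,1}:=\|f^*\|_1<\infty,\qquad\text{where } f^*_u:=\sup_{0\le t\le1}|f_u(t)| .
\]
We write $f\in\DU$ if, in addition, each $f_u$ is nondecreasing and $f(0)=0$.

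{\it Operators.} A real kernel $K$ on $[0,1]^2$ defines the operator $(\bK f)(u)=\int_0^1K(u,v)f(v)\,dv$, which acts on processes at each fixed time. Its transpose is $\bK^T$, and $\bK^\pm$ and $|\bK|$ have kernels $\max(\pm K,0)$ and $|K|$. The identity is $\id$, and $\operatorname{diag}(\delta)$ is multiplication by $\delta$. The operator norms on $L_1$ and $L_2$ are $\|\cdot\|_{op}$ and $\|\cdot\|_{2\to2}$, so that $\|\bK\|_{op}=\operatorname*{ess\,sup}_v\int_0^1|K(u,v)|\,du$. We take the cut norm in the form
\[
\|\bK\|_\square:=\sup_{\|f\|_\infty\le1}\|\bK f\|_1\ \le\ \min\big(\|\bK\|_{op},\|\bK\|_{2\to2}\big).
\]
It is within a factor $4$ of $\sup_{A,B}|\int_{A\times B}K|$. Let $\cR$ be the set of bounded integral operators on $L_1$ with nonnegative kernel and spectral radius less than $1$. For $\gamma\in(0,1)$ and $M\in[1,\infty]$, let
\[
\cR(\gamma,M):=\{\bF:\ 0\le F\le M,\ \|\bF\|_{op}\le\gamma,\ \|\bF^T\|_{op}\le\gamma\}\subset\cR .
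\]

{\it Blocks and dyadic intervals.} A kernel or process is \emph{$N$-block} if, in each space variable, it is constant on the intervals $(\frac{i-1}N,\frac iN)$. An $N\times N$ matrix $Q$ is identified with the $N$-block kernel with values $NQ_{ij}$. Then $\|Q\|_{2\to2}$ is the usual spectral norm, and
\begin{equation}\label{eq:matrixnorms}
\|Q\|_\square=\frac1N\max_{f,g\in\{\pm1\}^N}\sum_{i,j}Q_{ij}f_ig_j,\qquad \|x\|_{T,1}=\frac1N\sum_{i=1}^N\sup_t|x_i(t)| .
\end{equation}
For $j\ge0$, $\cI_j$ is the family of intervals $(k2^{-j},(k+1)2^{-j}]$, $0\le k<2^j$.

\section{The reflection map under cut norm perturbations}\label{sec:model}

Given $\bF\in\cR$ and a \textbf{free process} $X\in\DT$ with $X(0)\ge0$, the Skorokhod problem is to find $Y\in\DU$ such that
\begin{equation}\label{eq:SP}
Z:=X+(\id-\bF)Y\ge0,\qquad \int_{[0,1]}Z_u(t)\,dY_u(t)=0\quad\text{for a.e. }u .
\end{equation}
We recall the fixed point argument of \cite{HR,CPW1,CPW2}. By the one-dimensional Skorokhod lemma, \eqref{eq:SP} says that $Y$ is a fixed point of the map on $\DU$ given by
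\begin{equation}\label{eq:pi}
\pi_{X,F}(W)_u(t)=\sup_{0\le s\le t}\,[-X_u(s)+(\bF W)_u(s)]^+ .
\end{equation}
Since $(\pi_{X,F}(W)-\pi_{X,F}(W'))^*\le\bF(W-W')^*$, some power of $\pi_{X,F}$ is a contraction. So there is a unique solution, and the iterates of $\pi_{X,F}$ converge to it from any starting point. We write $\Psi_F(X)=Y$ for the \textbf{regulator} and $\Phi_F(X)=Z$ for the \textbf{reflected process}. For $N$-block data they solve \eqref{eq:finite}. The effect of changing the kernel is measured by
\[
\dX(\bF_1,\bF_2):=\|\Psi_{F_1}(X)-\Psi_{F_2}(X)\|_{T,1}+\|\Phi_{F_1}(X)-\Phi_{F_2}(X)\|_{T,1}.
\]

The following assumption is in force throughout.

\begin{assumption}\label{ass:omega}
The function $\omega:(0,1]\to(0,1]$ is nondecreasing, $\omega(1)=1$, and $\omega(h)/h$ is nonincreasing.
\end{assumption}

This covers every normalized concave modulus of continuity. It also covers $\omega\equiv1$, which allows jumps. Put $\omega_j:=\omega(2^{-j})$, so that $\omega_j/2\le\omega_{j+1}\le\omega_j$, and set
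\[
\Lambda(n):=\sum_{j=0}^{n-1}\sqrt{\omega_j},\qquad \Gamma(n):=\sum_{j=0}^{n-1}\frac1{\sqrt{\omega_j}} .
\]
Since $\omega_j$ is nonincreasing and $\omega_j/2\le\omega\le\omega_j$ on $[2^{-j-1},2^{-j}]$, we have, with absolute constants,
\begin{equation}\label{eq:Lambda}
1\le\Lambda(n)\le\Lambda(n')\le\frac{n'}{n}\Lambda(n)\quad(1\le n\le n'),\qquad
\Lambda(n)\asymp\int_{2^{-n}}^1\frac{\sqrt{\omega(h)}}h\,dh .
\end{equation}
In particular, \eqref{eq:test} is equivalent to $\Lambda(\infty)<\infty$.

\begin{definition}
Let $\cX$ be the set of $X\in\DT$ such that $X(0)\ge0$ and, for a.e.\ $u$,
\[
|X_u(t)-X_u(s)|\le\omega(t-s),\qquad 0\le s<t\le1 .
\]
For fixed $\gamma$, $M$ and $\omega$, the \textbf{cut modulus} of the reflection map is
\[
\Omega(\varepsilon):=\sup\big\{\dX(\bF_1,\bF_2):\ X\in\cX,\ \bF_1,\bF_2\in\cR(\gamma,M),\ \|\bF_1-\bF_2\|_\square\le\varepsilon\big\}.
\]
\end{definition}

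Our main result determines $\Omega$ up to factors that depend only on $\gamma$.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1)$, $M\in[1,\infty]$ and $\varepsilon\in(0,1]$. Let $n\ge1$ be the largest integer such that
\begin{equation}\label{eq:n}
2^{n-1}\le M/\varepsilon\qquad\text{and}\qquad\Gamma(n)\le1/\varepsilon .
\end{equation}
\begin{enumerate}
\item[(i)] Suppose that $\bF_1,\bF_2\in\cR(\gamma,\infty)$, that at least one of the two kernels is bounded by $M$, and that $\|\bF_1-\bF_2\|_\square\le\varepsilon$. Then for every $X\in\cX$,
\[
\dX(\bF_1,\bF_2)\le\frac{24}{(1-\gamma)^2}\,\varepsilon\Lambda(n).
\]
\item[(ii)] There are strictly positive block kernels with $\bF_1,\bF_2\in\cR(\gamma,M)$ and $\|\bF_1-\bF_2\|_\square\le\varepsilon$, and a block process $X\in\cX$ that is continuous in time, such that both
\[
\int_0^1\big(\Psi_{F_2}(X)-\Psi_{F_1}(X)\big)_u(1)\,du\qquad\text{and}\qquad\int_0^1\big(\Phi_{F_2}(X)-\Phi_{F_1}(X)\big)_u(1)\,du
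\]
are at least $2^{-15}\gamma\,\varepsilon\Lambda(n)$.
\end{enumerate}
Consequently $\Omega(\varepsilon)\asymp\varepsilon\Lambda(n)$, with constants depending only on $\gamma$.
\end{theorem}

The integer $n$ exists because $n=1$ satisfies \eqref{eq:n} and $\Gamma(n)\ge n$. Part (i) is proved in Section \ref{sec:upper} and part (ii) in Section \ref{sec:lower}.

\begin{corollary}\label{cor:test}
Fix $\gamma\in(0,1)$ and $M\in[1,\infty]$.
\begin{enumerate}
\item[(i)] If $M<\infty$, then for $\varepsilon\le1/2$, with constants depending only on $\gamma$ and $M$,
\[
\Omega(\varepsilon)\asymp\varepsilon\int_\varepsilon^1\frac{\sqrt{\omega(h)}}h\,dh .
\]
\item[(ii)] There is a finite $C$ such that $\dX(\bF_1,\bF_2)\le C\|\bF_1-\bF_2\|_\square$ for all $X\in\cX$ and all $\bF_1,\bF_2\in\cR(\gamma,M)$ if and only if \eqref{eq:test} holds.
\item[(iii)] If $M=\infty$, then $\Omega(0+)=0$ if and only if $\omega(0+)=0$.
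\item[(iv)] Let $\omega(h)=(1+a^{-1}\log(1/h))^{-a}$ for $a>0$, and $\omega\equiv1$ for $a=0$. As $\varepsilon\to0$, the order of $\Omega(\varepsilon)$ is as follows:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 & 0\le a<2 & a=2 & a>2\\ \hline
M<\infty & \ \varepsilon\,(\log(1/\varepsilon))^{1-a/2}\ & \ \varepsilon\log\log(1/\varepsilon)\ & \varepsilon\\
M=\infty & \varepsilon^{2a/(2+a)} & \varepsilon\log(1/\varepsilon) & \varepsilon
\end{array}
\]
\end{enumerate}
\end{corollary}

In a fixed finite dimension all norms are equivalent, and the question becomes the size of the Lipschitz constant.

\begin{theorem}\label{thm:finite}
Let $N\ge8$ and $\gamma\in(0,1)$. With absolute constants,
\[
\sup\frac{\dX(Q_1,Q_2)}{\|Q_1-Q_2\|_\square}\ \asymp\ \frac1{(1-\gamma)^2}\int_{1/N}^1\frac{\sqrt{\omega(h)}}h\,dh .
\]
The supremum is over $N$-block $X\in\cX$ and distinct nonnegative $N\times N$ matrices $Q_1,Q_2$ whose row and column sums are at most $\gamma$, with nonzero diagonal entries allowed.
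\end{theorem}

For $\omega\equiv1$ this is $(1-\gamma)^{-2}\log N$. Next we compare a network with its mean-field approximation. Let $\bPi$ be the operator with kernel $1$. Let $\mathcal{P}_\lambda$ be the set of $\bP$ with nonnegative kernel, all row and column integrals equal to $1$, and $\|\bP-\bPi\|_{2\to2}\le\lambda$. This set contains the transition matrix of every regular graph whose normalized second singular value is at most $\lambda$.

\begin{theorem}\label{thm:meanfield}
Let $\gamma\in(0,1)$. For $0<\lambda\le1/2$, with constants depending only on $\gamma$,
\[
\sup_{X\in\cX}\ \sup_{\bP\in\mathcal{P}_\lambda}\dX(\gamma\bPi,\gamma\bP)\ \asymp\ \lambda\int_\lambda^1\frac{\sqrt{\omega(h)}}h\,dh .
\]
The lower bound is attained with kernels $P\le2$. If $\omega(0+)=0$, it is attained with one $X\in\cX$ that does not depend on $\lambda$.
\end{theorem}

Thus, if $\omega(0+)=0$ and \eqref{eq:test} fails, there is a single continuous free process in $\cX$ for which the solution is not Lipschitz at the constant kernel, in either the cut norm or the spectral norm. When \eqref{eq:test} holds, we can drop the row and column condition and let the regularity of $X_u$ vary with $u$, at the price of a diagonal weight.

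\begin{theorem}\label{thm:lip}
Assume \eqref{eq:test}, and let $\bF_1,\bF_2\in\cR$. Let $X\in\DT$ satisfy $X(0)\ge0$ and
\begin{equation}\label{eq:envelope}
|X_u(t)-X_u(s)|\le H_u\,\omega(t-s),\qquad0\le s<t\le1,
\end{equation}
for some nonnegative $H\in L_1$. Put $\delta=(\id-\bF_1)^{-1}H$ and $\bD=\operatorname{diag}(\delta)$. Then
\[
\dX(\bF_1,\bF_2)\le6\Lambda(\infty)\,\|(\id-\bF_2)^{-1}\|_{op}\,\|(\bF_2-\bF_1)\bD\|_\square .
\]
\end{theorem}

\begin{corollary}\label{cor:rbm}
Let $Q_1,Q_2$ be nonnegative $N\times N$ matrices with row and column sums at most $\gamma<1$. Let $X$ be a Brownian motion started in the orthant, whose coordinates have drifts in $[-1,1]$, variance parameters at most $1$, and arbitrary correlations. Then $Z^k=\Phi_{Q_k}(X)$, $k=1,2$, satisfy
\[
\frac1N\sum_{i=1}^N\mathbb{E}\sup_{0\le t\le1}|Z^1_i(t)-Z^2_i(t)|\le\frac{C}{(1-\gamma)^2}\,\|Q_1-Q_2\|_{2\to2}
\]
with an absolute constant $C$.
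\end{corollary}

For example, let $Q_1$ be $\gamma$ times the transition matrix of a non-bipartite $k$-regular Ramanujan graph, and let all entries of $Q_2$ be $\gamma/N$. The bound is then $O(k^{-1/2})$ for fixed $\gamma$, uniformly in $N$, although $\|Q_1-Q_2\|_{op}=2\gamma(1-k/N)$.

\begin{remark}
The kernels in Theorem \ref{thm:main}(ii) have finite rank and are bounded below by a positive constant. They therefore satisfy the strong positivity and quasi-compactness conditions of \cite[Assumption 2.1]{CPW2}. Moreover, all our lower bounds are proved for spatial averages at the terminal time, which time changes do not affect. The metric $d_{T,J_1}$ of \cite{CPW2} and the norm $\sup_t\|\cdot\|_1$ both dominate such averages and are dominated by $\|\cdot\|_{T,1}$. So the results above also hold when $\dX$ is defined through either of them.
\end{remark}

\begin{remark}
Some control of $X$ beyond $\|X\|_{T,1}$ is needed to improve \eqref{eq:known} at all. Let $\bF_1,\bF_2\in\cR(\gamma,\infty)$, take $f\ge0$ with $\|f\|_1=1/2$, and set $X(t)=-t(\id-\bF_1)f$. Then $\|X\|_{T,1}\le1$ and $\Psi_{F_1}(X)(t)=tf$. Identity \eqref{eq:Zdiff} below gives $\|(\bF_2-\bF_1)f\|_1\le2\dX(\bF_1,\bF_2)$. Hence the supremum of $\dX(\bF_1,\bF_2)$ over $\|X\|_{T,1}\le1$ is at least $\frac14\|\bF_1-\bF_2\|_{op}$.
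\end{remark}

\section{A maximal inequality for nondecreasing processes}\label{sec:max}

In this section we bound $\|\bK W\|_{T,1}$ in terms of the cut norm of $\bK$ when $W$ is nondecreasing in time. We use Grothendieck's inequality in its square function form \cite[Theorem 1.f.14]{LT}, together with Krivine's bound $K_G<2$ on the real Grothendieck constant (see \cite{Pi}).

\begin{lemma}[Grothendieck, Krivine]\label{lem:GK}
For every integrable kernel $K$ and all $f_1,\dots,f_m\in L_\infty([0,1])$,
\[
\Big\|\Big(\sum_k|\bK f_k|^2\Big)^{1/2}\Big\|_1\le2\|\bK\|_\square\,\Big\|\Big(\sum_kf_k^2\Big)^{1/2}\Big\|_\infty .
\]
\end{lemma}

\begin{prop}\label{prop:max}
Let $K$ be an integrable kernel and $W\in\DU$. For $I=(a_I,b_I]$ write $\Delta_I=W(b_I)-W(a_I)$, and suppose that $\Delta_I\le\omega_j$ a.e.\ for all $j\ge0$ and $I\in\cI_j$. Let $n\ge1$.
\begin{enumerate}
\item[(i)] We have $\|\bK W\|_{T,1}\le2\Lambda(n)\|\bK\|_\square+\omega_n\iint|K|$.
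\item[(ii)] Let $0\le M<\infty$. If $K\ge-M$ a.e., or if $K\le M$ a.e., then
\[
\|\bK W\|_{T,1}\le6\Lambda(n)\|\bK\|_\square+2M2^{-n}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
We first chain in time. The increments are nonnegative and $W(1)\le\omega_0=1$, so
\begin{equation}\label{eq:zyg}
\sum_{I\in\cI_j}\Delta_I^2\le\omega_j\sum_{I\in\cI_j}\Delta_I\le\omega_j .
\end{equation}
For $I\in\cI_n$, the interval $(0,a_I]$ is a disjoint union of dyadic intervals, at most one from each of $\cI_1,\dots,\cI_n$. Therefore
\[
(\bK W)^*\le\sum_{j=1}^n\Big(\sum_{I\in\cI_j}|\bK\Delta_I|^2\Big)^{1/2}+R,\qquad R:=\max_{I\in\cI_n}\,\sup_{t\in I}\big|\bK\big(W(t)-W(a_I)\big)\big| .
\]
Lemma \ref{lem:GK}, \eqref{eq:zyg} and $\sum_{j=1}^n\sqrt{\omega_j}\le\Lambda(n)$ give
\begin{equation}\label{eq:step1}
\|\bK W\|_{T,1}\le2\Lambda(n)\|\bK\|_\square+\|R\|_1 .
\end{equation}
Since $R(u)\le\omega_n\int_0^1|K(u,v)|\,dv$, this proves (i).

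For (ii) we estimate $R$ by chaining in space. Replacing $K$ by $-K$ if necessary, assume $K\ge-M$, so that $|K|\le K+2M$. For $I\in\cI_n$ and $\theta\in(0,1)$, let
\[
\sigma_{I,\theta}(v):=\min\{t\in[a_I,b_I]:\ W_v(t)-W_v(a_I)\ge\theta\Delta_I(v)\}.
\]
The minimum exists by right-continuity. For $t\in I$,
\[
W_v(t)-W_v(a_I)=\int_0^1\Delta_I(v)1_{\{\sigma_{I,\theta}(v)\le t\}}\,d\theta .
\]
Hence $R\le\int_0^1R_\theta\,d\theta$, where
\[
R_\theta:=\max_{I\in\cI_n}\,\sup_{t\in I}\big|\bK\big(\Delta_I1_{\{\sigma_{I,\theta}\le t\}}\big)\big| .
\]
By right-continuity the suprema can be restricted to rational $t$, so $R_\theta(u)$ is jointly measurable.

Fix $\theta$. For each $I\in\cI_n$, order the points $v\in[0,1]$ by the value of $\sigma_{I,\theta}(v)$, breaking ties by the value of $v$. Since Lebesgue measure has no atoms, we can cut $[0,1]$ into measurable sets $A_{I,1},\dots,A_{I,2^n}$ of measure $2^{-n}$ that are consecutive in this order. For $1\le\ell\le n$, let $\mathcal{A}_{I,\ell}$ be the partition of $[0,1]$ into $2^\ell$ unions of $2^{n-\ell}$ consecutive sets $A_{I,k}$. Put
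\[
G_\ell:=\Big(\sum_{I\in\cI_n}\ \sum_{A\in\mathcal{A}_{I,\ell}}|\bK(\Delta_I1_A)|^2\Big)^{1/2}.
\]
We have $\sum_I\sum_A(\Delta_I1_A)^2=\sum_I\Delta_I^2\le\omega_n$, so Lemma \ref{lem:GK} gives $\|G_\ell\|_1\le2\sqrt{\omega_n}\,\|\bK\|_\square$.

The set $\{\sigma_{I,\theta}\le t\}$ is an initial segment of the order. It therefore equals $A_{I,1}\cup\dots\cup A_{I,k-1}\cup A'$ for some $1\le k\le2^n$ and some $A'\subset A_{I,k}$. By the binary expansion of $k-1$, the first $k-1$ sets form a disjoint union with at most one member from each $\mathcal{A}_{I,\ell}$. For the last piece, $0\le\Delta_I\le1$ gives
\[
|\bK(\Delta_I1_{A'})|\le|\bK|(\Delta_I1_{A_{I,k}})\le\bK(\Delta_I1_{A_{I,k}})+2M2^{-n}\le G_n+2M2^{-n}.
\]
Thus $R_\theta\le\sum_{\ell=1}^nG_\ell+G_n+2M2^{-n}$, and
\[
\|R_\theta\|_1\le2(n+1)\sqrt{\omega_n}\,\|\bK\|_\square+2M2^{-n}\le4\Lambda(n)\|\bK\|_\square+2M2^{-n}.
\]
Integrating over $\theta$ and using \eqref{eq:step1} proves (ii).
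\end{proof}

\section{Proof of the Upper Bounds}\label{sec:upper}

Two lemmas connect Proposition \ref{prop:max} to the Skorokhod problem. Both follow from the standard fixed point estimates. The first says that the regulator inherits the modulus of the free process.

\begin{lemma}\label{lem:modulus}
Let $\bF\in\cR$, and let $X\in\DT$ satisfy $X(0)\ge0$ and \eqref{eq:envelope} with $H\in L_1$. Then $Y=\Psi_F(X)$ satisfies
\[
Y(t)-Y(s)\le\omega(t-s)\,(\id-\bF)^{-1}H,\qquad s<t .
\]
In particular, $Y(t)-Y(s)\le\omega(t-s)/(1-\gamma)$ if $X\in\cX$ and $\bF\in\cR(\gamma,\infty)$.
\end{lemma}

\begin{proof}
Put $\Delta=Y(t)-Y(s)\ge0$. We have $-X(s)+\bF Y(s)\le Y(s)$, and $\bF Y$ is nondecreasing. So for $r\in[s,t]$,
\[
-X(r)+\bF Y(r)\le Y(s)+\omega(t-s)H+\bF\Delta .
\]
Since $Y=\pi_{X,F}(Y)$, it follows that $(\id-\bF)\Delta\le\omega(t-s)H$. Now apply the positive operator $(\id-\bF)^{-1}=\sum_{k\ge0}\bF^k$. For the last claim take $H\equiv1$ and use $\bF^kH\le\gamma^k$.
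\end{proof}

\begin{lemma}\label{lem:reduce}
Let $\bF_1,\bF_2\in\cR$, $\bK=\bF_2-\bF_1$, and $X\in\DT$ with $X(0)\ge0$. Then
\[
\dX(\bF_1,\bF_2)\le3\,\|(\id-\bF_2)^{-1}\|_{op}\,\|\bK\Psi_{F_1}(X)\|_{T,1}.
\]
\end{lemma}

\begin{proof}
Let $(Y^k,Z^k)$ be the solution for $\bF_k$, and put $y=(Y^2-Y^1)^*$ and $e=(\bK Y^1)^*$. Since $\bF_2Y^2-\bF_1Y^1=\bF_2(Y^2-Y^1)+\bK Y^1$, formula \eqref{eq:pi} gives $y\le\bF_2y+e$. Hence $y\le(\id-\bF_2)^{-1}e$. Also,
\begin{equation}\label{eq:Zdiff}
Z^2-Z^1=(\id-\bF_2)(Y^2-Y^1)-\bK Y^1,
\end{equation}
so $(Z^2-Z^1)^*\le(\id+\bF_2)y+e\le2(\id-\bF_2)^{-1}e$. Add the two bounds and integrate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\bK=\bF_2-\bF_1$ and $W=(1-\gamma)\Psi_{F_1}(X)$. By Lemma \ref{lem:modulus}, Proposition \ref{prop:max} applies to $W$. By Lemma \ref{lem:reduce},
\begin{equation}\label{eq:dKW}
\dX(\bF_1,\bF_2)\le\frac3{(1-\gamma)^2}\,\|\bK W\|_{T,1}.
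\end{equation}
It remains to show that $\|\bK W\|_{T,1}\le8\varepsilon\Lambda(n)$. One of the two conditions in \eqref{eq:n} fails for $n+1$.

Suppose that $2^n>M/\varepsilon$. Both kernels are nonnegative and one is at most $M$, so $K\ge-M$ or $K\le M$. Proposition \ref{prop:max}(ii) gives $\|\bK W\|_{T,1}\le6\varepsilon\Lambda(n)+2\varepsilon\le8\varepsilon\Lambda(n)$.

Suppose instead that $\Gamma(n+1)>1/\varepsilon$. Then
\[
\omega_n\le\varepsilon\sum_{j=0}^n\frac{\omega_n}{\sqrt{\omega_j}}\le\varepsilon\Lambda(n+1)\le2\varepsilon\Lambda(n).
\]
Since $\iint|K|\le2$, Proposition \ref{prop:max}(i) gives $\|\bK W\|_{T,1}\le6\varepsilon\Lambda(n)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:finite}]
Let $n\ge1$ be the largest integer with $2\cdot4^n\le N$. Then $2^n\le N\le2^{5n}$, so \eqref{eq:Lambda} gives
\begin{equation}\label{eq:LambdaN}
\Lambda(n)\asymp\int_{1/N}^1\frac{\sqrt{\omega(h)}}h\,dh .
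\end{equation}
Let $K$ be the $N$-block kernel of $Q_2-Q_1$. Testing on the indicator of one block shows that $|K|\le N^2\|\bK\|_\square$. Take $W$ as in \eqref{eq:dKW}, and apply Proposition \ref{prop:max}(ii) with $10n$ in place of $n$. This gives
\[
\|\bK W\|_{T,1}\le(6\Lambda(10n)+2)\|\bK\|_\square\le62\Lambda(n)\|\bK\|_\square,
\]
and \eqref{eq:dKW} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:meanfield}]
Let $n=\lfloor\log_2(1/\lambda)\rfloor\ge1$. Then $2^{-2n}\le\lambda\le2^{-n}\le2\lambda$, so
\begin{equation}\label{eq:Lambdalambda}
\Lambda(n)\asymp\int_\lambda^1\frac{\sqrt{\omega(h)}}h\,dh .
\end{equation}
The operator $\bK=\gamma(\bP-\bPi)$ satisfies $K\ge-1$ and $\|\bK\|_\square\le\lambda$. With $W$ as in \eqref{eq:dKW}, Proposition \ref{prop:max}(ii) gives $\|\bK W\|_{T,1}\le10\lambda\Lambda(n)$, and \eqref{eq:dKW} applies.
\end{proof}

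\begin{proof}[Proof of Theorem \ref{thm:lip}]
Let $Y=\Psi_{F_1}(X)$ and $\bK=\bF_2-\bF_1$. Put $W_v=Y_v/\delta(v)$ where $\delta(v)>0$, and $W_v=0$ elsewhere. By Lemma \ref{lem:modulus}, $Y=\bD W$ and $W$ satisfies the hypothesis of Proposition \ref{prop:max}. The kernel $K(u,v)\delta(v)$ of $\bK\bD$ is integrable because $\|\bK\|_{op}<\infty$ and $\delta\in L_1$. Condition \eqref{eq:test} implies $\omega_n\to0$. Letting $n\to\infty$ in Proposition \ref{prop:max}(i), we obtain $\|\bK Y\|_{T,1}\le2\Lambda(\infty)\|\bK\bD\|_\square$. Now apply Lemma \ref{lem:reduce}.
\end{proof}

\section{Extremal Networks and Proof of the Lower Bounds}\label{sec:lower}

We first construct a kernel and a nondecreasing process for which Proposition \ref{prop:max} is sharp. We then place them in a network with two groups of stations. The first group has the nondecreasing process as its regulator. The second group receives the perturbation, and its regulator records the running maximum of what it receives.

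\subsection{A randomized Cantor construction}

Let $m_0=1$, and let $m_{j+1}$ be the smallest number of the form $2^{-k}$, $k\ge0$, that is at least $\omega_j$. Since $\omega_0=1$ and $\omega_j/2\le\omega_{j+1}\le\omega_j$,
\begin{equation}\label{eq:m}
m_1=1,\qquad m_{j+1}\in\{m_j,m_j/2\},\qquad\omega_j\le m_j\le4\omega_j .
\end{equation}
Let $\sC=\{j\ge0:m_{j+1}=m_j\}$, and note that $0\in\sC$. The numbers $m_j$ with $j\notin\sC$ are distinct, so their square roots sum to at most $\sum_{k\ge0}2^{-k/2}<4$. Hence, for $n\ge1$,
\begin{equation}\label{eq:choice}
\Lambda(n)\le4+\sum_{j\in\sC,\,j<n}\sqrt{m_j}\le5\sum_{j\in\sC,\,j<n}\sqrt{m_j}.
\end{equation}

We label $\cI_j$ by $\ZZ/2^j\ZZ$, reversing the binary digits. That is, the residue $x=\sum_{i<j}x_i2^i$, with $x_i\in\{0,1\}$, labels the interval with left endpoint $\sum_{i<j}x_i2^{-i-1}$. The left and right halves $I^{\rm L},I^{\rm R}$ of this interval $I$ are then labeled by the two lifts of $x$ to $\ZZ/2^{j+1}\ZZ$. Define
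\[
S_j:=\{x\in\ZZ/2^j\ZZ:\ x_i=0\text{ for all }i\in\sC\text{ with }i<j\},\qquad|S_j|=1/m_j .
\]
Reduction modulo $2^j$ maps $S_{j+1}$ onto $S_j$. It is one-to-one if $j\in\sC$ and two-to-one otherwise.

For $v\in[0,1)$ with binary digits $v_1,v_2,\dots$, let $g_v(x)=r_vx+b_v$, where
\[
r_v=1+\sum_{i\ge1}v_{2i}2^i,\qquad b_v=\sum_{i\ge0}v_{2i+1}2^i
\]
are read modulo the relevant power of $2$. For $j\ge1$, the map $g_v$ modulo $2^j$ depends only on the first $2j-1$ digits of $v$. Under Lebesgue measure it is uniformly distributed on the group of affine bijections of $\ZZ/2^j\ZZ$. For $I\in\cI_j$ with label $x$, set
\[
\mu_v(I):=m_j1_{\{x\in g_v(S_j)\}},\qquad\phi_I(v):=\mu_v(I^{\rm L})-\mu_v(I^{\rm R}).
\]
The bijections $g_v$ commute with reduction. So an interval in $\cI_j$ passes all its mass to one of its halves if $j\in\sC$, and splits it equally otherwise. In particular $\mu_v(I)=\mu_v(I^{\rm L})+\mu_v(I^{\rm R})$, the total mass is $1$, and $\phi_I=0$ for $I\in\cI_j$ with $j\notin\sC$.

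\begin{lemma}\label{lem:orth}
The functions $\phi_I$ have mean zero and are pairwise orthogonal in $L_2([0,1])$. If $j\in\sC$ and $I\in\cI_j$, then
\[
|\phi_I|\le m_j,\qquad\|\phi_I\|_1=2^{-j},\qquad\|\phi_I\|_2^2=2^{-j}m_j,\qquad\sum_{I'\in\cI_j}|\phi_{I'}|=1 .
\]
\end{lemma}

\begin{proof}
For $j\in\sC$ we have $|\phi_I(v)|=\mu_v(I)$. A given residue lies in $g_v(S_j)$ with probability $2^{-j}|S_j|=2^{-j}/m_j$. This gives the four displayed relations.

Let $I\in\cI_j$ and $I'\in\cI_{j'}$ be distinct, with $j'\le j$ and with labels $x$ and $x'$. Both $\phi_I$ and $\phi_{I'}$ are functions of $g_v$ modulo $2^{j+1}$. For any affine bijection $\alpha$ of $\ZZ/2^{j+1}\ZZ$, the map $\alpha\circ g_v$ has the same law as $g_v$. So it suffices to find an $\alpha$ that exchanges the two halves of $I$ and fixes each half of $I'$, since composing with it changes the sign of $\phi_I$ and preserves $\phi_{I'}$.

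If $j'<j$, take $\alpha(y)=y+2^j$. This map also shows that $\phi_I$ has mean zero, for every $j\ge0$. If $j'=j$, write $x-x'=2^iq$ with $q$ odd and $0\le i<j$, and take
\[
\alpha(y)=y+2^{j-i}(y-x').
\]
Its multiplier is odd, so it is a bijection. If $y\equiv x'\pmod{2^j}$, then $\alpha(y)\equiv y\pmod{2^{j+1}}$. If $y\equiv x\pmod{2^j}$, then $y-x'$ is an odd multiple of $2^i$, so $\alpha(y)\equiv y+2^j\pmod{2^{j+1}}$.
\end{proof}

Let $W^n_v$ be the continuous function with $W^n_v(0)=0$ that is linear on each $I\in\cI_n$, with increment $\mu_v(I)$ there. For $n'\ge n$, the nondecreasing functions $W_v^{n'}$ and $W_v^n$ agree on the multiples of $2^{-n}$, so they differ by at most $m_n$. If $\omega(0+)=0$, then $W^n$ therefore converges uniformly to a limit $W^\infty$.

\begin{prop}\label{prop:example}
For each $n\ge1$ there is a $4^n$-block kernel $L$, all of whose row and column integrals vanish, such that
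\begin{equation}\label{eq:Lbounds}
\|\bL\|_{2\to2}\le1,\qquad|L|\le2^n,\qquad\max\big(\|\bL\|_{op},\|\bL^T\|_{op}\big)\le\Gamma(n).
\end{equation}
Moreover, $W=W^n$ is a $4^n$-block process, and
\begin{gather}
0\le W_v(t)-W_v(s)\le16\,\omega(t-s),\qquad s<t,\label{eq:Wmod}\\
(\bL W)(1)=0,\qquad\int_0^1(\bL W)_u(u)\,du\ge\frac{\Lambda(n)}{40}.\label{eq:gain}
\end{gather}
If $\omega(0+)=0$, then \eqref{eq:Wmod} and \eqref{eq:gain} also hold for $W=W^\infty$.
\end{prop}

\begin{proof}
Let $\psi_I$ equal $1$ on the two middle quarters of $I$, $-1$ on its two outer quarters, and $0$ elsewhere. This is the Haar function of $I^{\rm R}$ minus the Haar function of $I^{\rm L}$. Distinct dyadic intervals have no half in common, so the $\psi_I$ are pairwise orthogonal. They have mean zero and $\|\psi_I\|_1=\|\psi_I\|_2^2=|I|$. Define
\[
L(u,v):=\sum_{j\in\sC,\,j<n}\frac{2^j}{\sqrt{m_j}}\sum_{I\in\cI_j}\psi_I(u)\phi_I(v).
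\]
This depends only on the first $n+1$ binary digits of $u$. Both $L$ and $W^n$ depend only on the first $2n-1$ digits of $v$. So both are $4^n$-block. The row and column integrals of $L$ vanish because $\psi_I$ and $\phi_I$ have mean zero.

By Lemma \ref{lem:orth}, the systems $\{2^{j/2}\psi_I\}$ and $\{2^{j/2}m_j^{-1/2}\phi_I\}$, indexed by $j\in\sC$ and $I\in\cI_j$, are orthonormal. Hence $\bL$ is a partial isometry. By the same lemma, the $j$th term of $L$ is at most $2^j\sqrt{m_j}\le2^j$ in absolute value. The integral of its absolute value in either variable is $m_j^{-1/2}\le\omega_j^{-1/2}$. Summing over $j$ proves \eqref{eq:Lbounds}.

For \eqref{eq:Wmod}, put $h=t-s$. If $2^{-j-1}<h\le2^{-j}$ with $j<n$, then $(s,t]$ meets at most two intervals of $\cI_j$. By \eqref{eq:m}, the increment is at most $2m_j\le8\omega_j\le16\omega(h)$. If $h\le2^{-n}$, we use that the slope of $W^n_v$ is at most $2^nm_n\le4\omega(2^{-n})/2^{-n}\le4\omega(h)/h$.

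For \eqref{eq:gain}, let $\tau_I$ be the tent function that vanishes outside $I$, equals $1$ at the midpoint of $I$, and is linear on each half. Comparing values at midpoints gives $W_v^{j+1}-W_v^j=\frac12\sum_{I\in\cI_j}\phi_I(v)\tau_I$. Hence
\[
W^{n'}_v(t)=t+\frac12\sum_{j\in\sC,\,j<n'}\ \sum_{I\in\cI_j}\phi_I(v)\tau_I(t).
\]
For every $n'\ge n$, Lemma \ref{lem:orth} now yields
\begin{equation}\label{eq:LW}
(\bL W^{n'})_u(t)=\frac12\sum_{j\in\sC,\,j<n}\sqrt{m_j}\sum_{I\in\cI_j}\psi_I(u)\tau_I(t).
\end{equation}
This vanishes at $t=1$. The average of $\tau_I$ is $3/4$ on the middle quarters of $I$ and $1/4$ on the outer quarters, so $\int\psi_I\tau_I=|I|/4$. Setting $t=u$ in \eqref{eq:LW} and using \eqref{eq:choice}, we get
\[
\int_0^1(\bL W^{n'})_u(u)\,du=\frac18\sum_{j\in\sC,\,j<n}\sqrt{m_j}\ge\frac{\Lambda(n)}{40}.
\]
The claims for $W^\infty$ follow by letting $n'\to\infty$.
\end{proof}

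\subsection{From the construction to a network}

Fix $n\ge1$ and $\eta>0$. Take $L$ and $W$ from Proposition \ref{prop:example}, with $W=W^n$ unless stated otherwise. Define
\[
K(u,v):=\begin{cases}\eta L(2u-1,2v),&v<\frac12<u,\\0,&\text{otherwise},\end{cases}
\qquad
V_v:=\begin{cases}\frac1{16}W_{2v},&v<\frac12,\\0,&\text{otherwise},\end{cases}
\]
and let $E_u(t):=\sup_{0\le s\le t}(\bK V)_u(s)$. The processes $V$ and $E$ belong to $\DU$ and are continuous in time. We have $V\in\cX$ by \eqref{eq:Wmod}, and $E_u=0$ for $u<1/2$. When $W=W^n$, all of $K$, $V$ and $E$ are $(2\cdot4^n)$-block. The row and column integrals of $K$ vanish, and \eqref{eq:Lbounds} gives
\begin{equation}\label{eq:Kbounds}
\|\bK\|_\square\le\|\bK\|_{2\to2}\le\eta,\qquad|K|\le\eta2^n,\qquad\max\big(\|\bK\|_{op},\|\bK^T\|_{op}\big)\le\eta\Gamma(n).
\end{equation}
For $u>1/2$ we have $(\bK V)_u=\frac\eta{32}(\bL W)_{2u-1}$ and $E_u(1)\ge(\bK V)_u(2u-1)$. So \eqref{eq:gain} gives
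\begin{equation}\label{eq:E}
(\bK V)(1)=0,\qquad\int_0^1E_u(1)\,du\ge\frac{\eta\Lambda(n)}{2560}.
\end{equation}

The next lemma shows that feedback in the network cannot cancel this gain.

\begin{lemma}\label{lem:embed}
Suppose that $\bF_1$ and $\bF_2=\bF_1+\bK$ both belong to $\cR(\beta,\infty)$ for some $\beta\in(0,1)$. Then $X:=-(\id-\bF_1)V$ belongs to $\cX$, and
\begin{align*}
\int_0^1\big(\Psi_{F_2}(X)-\Psi_{F_1}(X)\big)_u(1)\,du&\ge\frac{\eta\Lambda(n)}{2560},\\
\int_0^1\big(\Phi_{F_2}(X)-\Phi_{F_1}(X)\big)_u(1)\,du&\ge(1-\beta)\frac{\eta\Lambda(n)}{2560}.
\end{align*}
\end{lemma}

\begin{proof}
The increments of $V$ and of $\bF_1V$ over $(s,t]$ both lie in $[0,\omega(t-s)]$. Hence $X=\bF_1V-V$ belongs to $\cX$. The pair $(Y^1,Z^1)=(V,0)$ solves \eqref{eq:SP} for $\bF_1$. Let $(Y^2,Z^2)$ be the solution for $\bF_2$.

We have $-X+\bF_2V=V+\bK V$. This equals $V$ for $u<1/2$ and $\bK V$ for $u>1/2$. Therefore $\pi_{X,F_2}(V)=V+E\ge V$. The map $\pi_{X,F_2}$ preserves order, so its iterates started at $V$ increase to $Y^2$. Thus $Y^2-Y^1\ge E\ge0$, and the first bound follows from \eqref{eq:E}.

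By \eqref{eq:Zdiff} and \eqref{eq:E}, $(Z^2-Z^1)(1)=(\id-\bF_2)f$ with $f=(Y^2-Y^1)(1)\ge0$. Since $\int\bF_2f\le\beta\int f$, the second bound follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $n$ as in \eqref{eq:n} and $\eta=\gamma\varepsilon/4$. Put
\[
F_1=\gamma/4+K^-,\qquad F_2=\gamma/4+K^+ .
\]
By \eqref{eq:n} and \eqref{eq:Kbounds}, $|K|\le M/2$, and the row and column integrals of $|K|$ are at most $\gamma/4$. So $F_1$ and $F_2$ are strictly positive block kernels with $\bF_1,\bF_2\in\cR(\gamma/2,M)$. Their difference $K$ has cut norm at most $\varepsilon$. Lemma \ref{lem:embed} with $\beta=\gamma/2$ shows that both integrals are at least $\gamma\varepsilon\Lambda(n)/20480\ge2^{-15}\gamma\varepsilon\Lambda(n)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:finite}]
Let $n$ be the largest integer with $N_0:=2\cdot4^n\le N$. By \eqref{eq:matrixnorms}, adding $N-N_0$ isolated stations with zero input multiplies both $\dX$ and the cut norm by $N_0/N$. So it suffices to give an example with $N_0$ stations.

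Let $\bA$ be the block operator of the $N_0\times N_0$ identity matrix. It fixes $V$ and $E$. Put $\theta=\gamma^2$ and $\eta=(\gamma-\theta)/\Gamma(n)$, and let
\[
\bF_1=\theta\bA+\bK^-,\qquad\bF_2=\theta\bA+\bK^+,\qquad X=-V+\frac{\bK^-V}{1-\theta}.
\]
By \eqref{eq:Kbounds}, the row and column integrals of $|K|$ are at most $\gamma-\theta\le1-\theta$. So $\bF_1,\bF_2\in\cR(\gamma,\infty)$. Also $X\in\cX$, as a difference of two nondecreasing members of $\cX$ that start at $0$. Define
\[
Y^1=\frac V{1-\theta},\qquad Y^2=\frac V{1-\theta}+\frac E{(1-\theta)^2}.
\]
Since $\bK^+E=0$, substitution gives
\[
X+(\id-\bF_1)Y^1=0,\qquad X+(\id-\bF_2)Y^2=\frac{E-\bK V}{1-\theta}\ge0 .
\]
The last process vanishes for $u<1/2$. For $u>1/2$, $Y_u^2$ is a multiple of $E_u$, which increases only when $E_u=(\bK V)_u$. Hence $Y^k=\Psi_{F_k}(X)$ for $k=1,2$. By \eqref{eq:Kbounds}, \eqref{eq:E} and $1-\theta\le2(1-\gamma)$,
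\[
\frac{\dX(\bF_1,\bF_2)}{\|\bF_1-\bF_2\|_\square}\ge\frac1\eta\int_0^1(Y^2-Y^1)_u(1)\,du\ge\frac{\Lambda(n)}{10240\,(1-\gamma)^2}.
\]
The result follows from \eqref{eq:LambdaN}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:meanfield}]
Take $n=\lfloor\log_2(1/\lambda)\rfloor$ and $\eta=\gamma\lambda$, and let $P=1+K/\gamma$. The row and column integrals of $K$ vanish, so \eqref{eq:Kbounds} gives $0\le P\le2$ and $\bP\in\mathcal{P}_\lambda$. Apply Lemma \ref{lem:embed} with $\bF_1=\gamma\bPi$ and $\bF_2=\gamma\bP$. For $X=-(\id-\gamma\bPi)V$ it gives
\[
\dX(\gamma\bPi,\gamma\bP)\ge\frac{\gamma\lambda\Lambda(n)}{2560},
\]
which has the required order by \eqref{eq:Lambdalambda}. If $\omega(0+)=0$, we may build $V$ from $W=W^\infty$. Then $V$, and hence $X$, does not depend on $\lambda$.
\end{proof}

\appendix
\section{Additional Proofs}\label{sec:app}

\begin{proof}[Proof of Corollary \ref{cor:test}]
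Let $\varepsilon\le1/2$, let $n$ be as in \eqref{eq:n}, and put $n_0=\lfloor\log_2(1/\varepsilon)\rfloor\ge1$. Since $\omega_j\ge2^{-j}$, we have $\Gamma(n_0)\le2^{n_0}\le1/\varepsilon$. So $n\ge n_0$, and $n\to\infty$ as $\varepsilon\to0$.

(i) The first condition in \eqref{eq:n} gives $n\le(3+\log_2M)n_0$. Hence $\Lambda(n)\asymp\Lambda(n_0)$ by \eqref{eq:Lambda}. Now use Theorem \ref{thm:main}, and \eqref{eq:Lambdalambda} with $\lambda=\varepsilon$.

(ii) If \eqref{eq:test} fails, then $\Omega(\varepsilon)/\varepsilon\ge2^{-15}\gamma\Lambda(n)\to\infty$. If \eqref{eq:test} holds, apply Theorem \ref{thm:lip} with $H\equiv1$. Then $\delta\le1/(1-\gamma)$, so we can take $C=6\Lambda(\infty)/(1-\gamma)^2$.

(iii) Here $n\le\Gamma(n)\le1/\varepsilon<\Gamma(n+1)$. If $\omega(0+)=0$, then $\varepsilon\Lambda(n)\le\Lambda(n)/n\to0$. If $\omega(0+)=c>0$, then $\varepsilon\Lambda(n)\ge\Lambda(n)/\Gamma(n+1)\ge cn/(n+1)\ge c/2$.

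(iv) These functions satisfy Assumption \ref{ass:omega}, because $x-a\log(1+x/a)$ is nondecreasing for $x\ge0$. With constants depending on $a$, we have $\omega_j\asymp(1+j)^{-a}$ and $\Gamma(n)\asymp n^{1+a/2}$. For large $n$, $\Lambda(n)$ has order $n^{1-a/2}$, $\log n$ or $1$ according as $a<2$, $a=2$ or $a>2$. Finally, $n\asymp\log(1/\varepsilon)$ if $M<\infty$, and $n\asymp\varepsilon^{-2/(2+a)}$ if $M=\infty$. Substituting into $\varepsilon\Lambda(n)$ gives the table.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rbm}]
Take $\omega(h)=h^{1/4}$, which satisfies \eqref{eq:test}. Let $H_i$ be the $\frac14$-H\"older seminorm of $X_i$ on $[0,1]$, and regard $H$ as a block function. By Kolmogorov's continuity theorem, $\mathbb{E}H_i^2\le C_0$ for an absolute constant $C_0$. So $\mathbb{E}\|H\|_2\le\sqrt{C_0}$.

Let $\bF_k$ be the block operator of $Q_k$. Schur's test gives $\|\bF_1\|_{2\to2}\le\gamma$, so $\delta=(\id-\bF_1)^{-1}H$ satisfies $\|\delta\|_2\le\|H\|_2/(1-\gamma)$. Moreover,
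\[
\|(\bF_2-\bF_1)\operatorname{diag}(\delta)\|_\square\le\|Q_1-Q_2\|_{2\to2}\,\|\delta\|_2,\qquad\|(\id-\bF_2)^{-1}\|_{op}\le\frac1{1-\gamma}.
\]
Apply Theorem \ref{thm:lip} to each sample path and take expectations.
\end{proof}

\end{document}
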